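# The price of a discontinuity in wavelet estimation under left truncated dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent data, jumps in a curve do not affect the leading terms of the mean integrated squared error (MISE) of a nonlinear wavelet estimator. We ask how much dependence this property survives. We consider a left truncated sample with bounded response and separated endpoints, whose strong mixing coefficients are $O(k^{-\lambda})$, $\lambda>1$, and in which any $\ell$ covariates have a bounded joint density ($\ell=1$ is no restriction). The covariate density is bounded below, and the curves have $r$ derivatives between a bounded number of unknown breakpoints. The minimax MISE for the density and for the regression function is then of exact order
$$n^{-2r/(2r+1)}+n^{-(2-1/\ell)\lambda/(\lambda+1)},$$
and the second term is absent when there are no breakpoints. Thus one jump slows every estimator, in the worst case, when $\lambda<\lambda_\ell=2r\ell/\{2r(\ell-1)+2\ell-1\}$. This happens for some $\lambda>1$ if and only if $\ell\le r$. A wavelet estimator based on medians attains the rate without knowing $\lambda$ or $\ell$. For $\lambda>\lambda_\ell$ and untied covariates, its density estimate obeys the Hall–Patil MISE formula. For the hard thresholded density estimator and $\ell\le2$, the critical exponent is $2r$.

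**Key words and phrases:** Mean integrated squared error; minimax rate; piecewise smooth curve; truncated data; α-mixing sequence

**AMS 2000 subject classifications:** 62G07; 62G08; 62G20.

## 1 Introduction

Hall and Patil (1995, 1996) showed that the MISE formula of a thresholded wavelet estimator is the same for smooth and for piecewise smooth curves. Truong and Patil (2001) extended this to exponentially mixing time series. De Uña-Álvarez, Liang and Rodríguez-Casal (2010), hereafter ULR, obtained it for left truncated data with $\alpha(k)=O(k^{-\lambda})$.

Two hypotheses in ULR have no counterpart for independent data. Every pair of covariates must have a bounded joint density. Moreover, $\lambda$ must grow with the smoothness $r$: their theorem for discontinuous curves forces $\lambda>1+(2r+1)^2$. For smooth curves, linear estimators attain the independent rate with no joint densities and with merely summable coefficients (Viennet, 1997; Rio, 2017, Chapter 1). It is therefore natural to ask whether the two hypotheses come from the proof, or whether a discontinuity has a real cost under short-range dependence.

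Most related work gives conditions under which the independent rates persist, exactly or up to logarithms; see Liang et al. (2005), Lerasle (2009), Gannaz and Wintenberger (2010) and Chesneau (2013). Upper bounds that deteriorate with $\lambda$ appear in Dedecker and Merlevède (2017) for $L_p$ risks and in Deb and Mukherjee (2024) for empirical risk minimizers. Slower rates under long memory are also known (Li and Xiao, 2007). We know of no published lower bound that attributes a loss of rate to a jump when the mixing coefficients are summable.

Let $(X,Y)$ have density $f$, with $X\in[0,1]$ and $Y\ge0$, and let $F$ be the distribution function (df) of $Y$. The curves of interest are
$$v(x)=\int f(x,y)\,dy,\qquad h(x)=\int yf(x,y)\,dy,\qquad m=h/v .$$
The truncation variable $T\ge0$ is independent of $(X,Y)$ and has continuous df $G$. We put $\theta=\int G\,dF$. As in ULR, the observations $Z_k=(X_k,Y_k,T_k)$, $1\le k\le n$, come from a stationary sequence whose marginal is the law of $(X,Y,T)$ given $Y\ge T$. Its mixing coefficients are
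$$\alpha(l)=\sup_k\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Z_i,i\le k),\ B\in\sigma(Z_i,i\ge k+l)\},$$
and we set $\alpha(0)=1$.

We show that the cost is real and determine its order. It depends on the number $\ell$ of covariates whose joint density is bounded. To see why, put $u=n^{-\lambda/(\lambda+1)}$. The mixing condition allows a regime of probability $u$ whose visits last about $nu$ steps, and a sample of size $n$ may miss it altogether. If the regime places its mass on an interval of length $\varepsilon$, it creates an $\ell$-fold joint density of size $u\varepsilon^{-\ell}$. Hence $\varepsilon$ can be as small as $u^{1/\ell}$. The unseen part of the curve is then a box with squared norm $u^2/\varepsilon=u^{2-1/\ell}$. A smooth curve cannot contain such a box, but a curve with a jump absorbs it by moving the jump. Most of our work goes into showing that nothing worse can happen.

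Several tools are borrowed. Medians of block means go back to Nemirovsky and Yudin (1983), and were used for mixing data by Lerasle and Oliveira (2011) and Lovas and Tukora (2026). Keeping a prescribed number of coefficients at each level is an idea of Birgé and Massart (2000). The random signs and telescoping sums in the Appendix follow Rio (2017). Markov chains with long holding times were used as counterexamples by Doukhan et al. (1994).

Section 2 defines the estimators, Section 3 states the results and Section 4 proves them. The auxiliary lemmas are in the Appendix.

## 2 Notations and Wavelet-based Estimators

Fix integers $r\ge1$, $N\ge0$ and a constant $M\ge5$. Write $a_F$ for the left endpoint of $F$ and $b_G$ for the right endpoint of $G$. Let $C_n(y)=n^{-1}\sum_kI(T_k\le y\le Y_k)$. We estimate the weight $w(Y_k)=\theta/G(Y_k)$ by $\hat w_k=\theta_n/G_n(Y_k)$, where
$$G_n(y)=\max\Big\{\frac1M,\prod_{k:T_k>y}\Big(1-\frac1{nC_n(T_k)}\Big)\Big\},\qquad \theta_n^{-1}=\frac1n\sum_{k=1}^n\frac1{G_n(Y_k)} .$$
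This is the Lynden-Bell (1971) weighting, with a floor that keeps $\hat w_k\le M$.

Let $\phi,\psi$ be bounded orthonormal father and mother wavelets supported in $[0,D]$, with $D$ an integer. Assume $\int y^k\psi=0$ for $0\le k<r$, and put $\kappa=\int y^r\psi/r!$. Throughout, $p\asymp n^{1/(2r+1)}$ and $p_i=2^ip$. The functions
$$\phi_j(x)=p^{1/2}\phi(px-j),\qquad\psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j),\qquad i\ge0,\ j\in\mathbb Z,$$
form an orthonormal basis of $L_2(\mathbb R)$. Put $I_{ij}=[j/p_i,(j+D)/p_i]$. Sums over $j$ run over the indices for which $I_{ij}$ meets $[0,1]$, with $I_{0j}$ serving for $\phi_j$.

To treat both curves together, let $g=v$ and $\iota=0$, or $g=h$ and $\iota=1$, with $g=0$ outside $[0,1]$. The coefficients
$$a_{ij}=\int g\psi_{ij}=E\{w(Y_1)Y_1^\iota\psi_{ij}(X_1)\}$$
are estimated by $\hat a_{ij}=n^{-1}\sum_k\hat w_kY_k^\iota\psi_{ij}(X_k)$. Let $\tilde a_{ij}$ be the same average with $w(Y_k)$ in place of $\hat w_k$. Define $a_j,\hat a_j,\tilde a_j$ in the same way from $\phi_j$. The hard thresholded estimator of ULR is
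$$\hat g=\sum_j\hat a_j\phi_j+\sum_{i<q}\sum_j\hat a_{ij}I(|\hat a_{ij}|>\delta)\psi_{ij}. \tag{2.1}$$

The new estimator changes only the detail coefficients. Put
$$\nu=4r+2,\qquad K=2\nu-1,\qquad n'=\lfloor n/(2K)\rfloor,\qquad s=(N+2)(D+1).$$
Take $K$ blocks of $n'$ consecutive observations, separated by gaps of length $n'$. Let $\bar a_{ij}$ be the median of the $K$ block averages of $\hat w_kY_k^\iota\psi_{ij}(X_k)$, clipped to $[-b_i,b_i]$, where $b_i=M\|\psi\|_1p_i^{-1/2}$. At each level, set $\check a_{ij}=\bar a_{ij}$ for the $s$ indices with the largest $|\bar a_{ij}|$, and $\check a_{ij}=0$ for the others. Define
$$\check g=\sum_j\hat a_j\phi_j+\sum_{i:\,p_i\le n}\sum_j\check a_{ij}\psi_{ij},\qquad \check m=\frac{\check h}{\max(\check v,1/M)}. \tag{2.2}$$
These estimators use $r$, $N$ and $M$, but nothing about the dependence.

## 3 Main Results

Let $\lambda>1$ and let $\ell\ge1$ be an integer. We write $\mathcal M$ for the class of models that satisfy (B1)–(B4) below.

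**(B1)** $Y\le M$, $G(a_F)\ge1/M$ and $1-F(b_G)\ge1/M$.

**(B2)** $v\ge1/M$ on $[0,1]$. There are points $0=x_0\le x_1\le\dots\le x_{N+1}=1$ such that, on each $(x_i,x_{i+1})$, the functions $v$, $h$ and their first $r$ derivatives are uniformly continuous and bounded by $M$.

**(B3)** $\alpha(k)\le Mk^{-\lambda}$ for $k\ge1$.

**(B4)** For all $k_1<\dots<k_\ell$, the vector $(X_{k_1},\dots,X_{k_\ell})$ has a density bounded by $M^{2\ell}$.

Statements about a single model also use the following condition.

**(B5)** $P(X_1=X_{1+l})=0$ for all $l\ge1$.

**Remark 3.1** By (B1) and (B2), $\theta\ge1/M$ and the density of $X_1$ is at most $M^2$. So (B4) is no restriction when $\ell=1$. For $\ell=2$ it is assumption (A1) of ULR, and for $\ell\ge2$ it implies (B5). Condition (B1) requires $b_G<b_F$, the right endpoint of $F$, whereas ULR allow equality.

Below, $\|\cdot\|$ is the norm of $L_2[0,1]$. Positive constants $C,c$ depend only on $r,N,M,\lambda,\ell$, the wavelets and the constants in the tuning rules. Put
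$$u=u_n=n^{-\lambda/(\lambda+1)},\qquad \rho_n=u_n^{2-1/\ell},\qquad\lambda_\ell=\frac{2r\ell}{2r(\ell-1)+2\ell-1}.$$
Then $\rho_n=o(n^{-2r/(2r+1)})$ if and only if $\lambda>\lambda_\ell$.

**Theorem 3.1** *Let $g$ be any of $v,h,m$, and let $\mathcal R_n=\inf_{\tilde g}\sup_{\mathcal M}E\|\tilde g-g\|^2$, where the infimum is over all estimators.*

*(i) If $N=0$, then $\mathcal R_n\asymp n^{-2r/(2r+1)}$.*

*(ii) If $N\ge1$, then $\mathcal R_n\asymp n^{-2r/(2r+1)}+\rho_n$, and the estimators (2.2) attain this rate.*

*(iii) If $N\ge1$ and $\ell=1$, then for every sequence of estimators there is a model in $\mathcal M$, satisfying (B5) and not depending on $n$, for which $\limsup_n u_n^{-1}E\|\tilde g-g\|^2>0$.*

Above the critical exponent, the discontinuities do not even change the constants.

**Theorem 3.2** *Let $\lambda>\max(1,\lambda_\ell)$, and let $g$ be $v$ or $h$. For every model in $\mathcal M$ that satisfies (B5),*
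$$E\|\check g-g\|^2=\frac{\theta p}{n}\iint\frac{y^{2\iota}f(x,y)}{G(y)}\,dx\,dy+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int_0^1(g^{(r)})^2+o(n^{-2r/(2r+1)}). \tag{3.1}$$

The last theorem shows that hard thresholding draws no benefit, in its critical exponent, from bounded pair densities.

**Theorem 3.3** *(i) Let $\lambda>2r$, $p_q\asymp n^\beta$ and $\delta^2\asymp n^{-\beta'}$, where*
$$2r/(2r+1)<\beta\le\beta'\le\lambda/(\lambda+1).$$
*Then $\hat v$ and $\hat h$ have maximal risk $O(n^{-2r/(2r+1)})$ over $\mathcal M$. They satisfy (3.1) for every model in $\mathcal M$ with (B5).*

*(ii) Let $1<\lambda<2r$, $\ell\le2$ and $N\ge1$. For all nonrandom choices of $q$ and $\delta$, and all large $n$, we have $\sup_{\mathcal M}E\|\hat v-v\|^2\ge cu_n$.*

**Remark 3.2** (a) We have $\lambda_1=2r$, $\lambda_2=4r/(2r+3)$, $\lambda_r=2r^2/(2r^2-1)>1$ and $\lambda_{r+1}<1$. So bounded joint densities of $r+1$ covariates make jumps harmless for every $\lambda>1$, and bounded joint densities of $r$ covariates do not.

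(b) For $r=2$, ULR need bounded pair densities and $\lambda>26$. Formula (3.1) holds for their estimator, with the floored weights, when $\lambda>4$ and ties are merely excluded. With bounded pair densities it holds for (2.2) when $\lambda>8/7$. Below these two exponents, the respective worst-case rates are slower than $n^{-4/5}$.

(c) The lower bounds in Theorem 3.1 hold even if $G$ is known, and even if nothing is truncated.

**Remark 3.3** For $\ell\ge2$, the lower bound in Theorem 3.1(ii) uses jumps whose height tends to zero, and we do not claim it for a fixed model. For $m$ we obtain the rate but not the constant. Formula (3.1) concerns the MISE, whereas ULR also prove that the normalized integrated squared error concentrates in $L_1$.

## 4 Proofs of Main Results

We shall often use the identities $nu=u^{-1/\lambda}=n^{1/(\lambda+1)}$.

**Proof of Theorem 3.1.** For the lower bounds, fix a continuous $G$ with $G(1)\ge1/M$ and $G(2)=1$. Let $f_0$ and $f_1$ be the uniform densities on $[1,3]$ and $[2,3]$.

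*Step 1. The smooth lower bound.* Let $\zeta\not\equiv0$ be smooth and supported in $(0,1)$, with $\int\zeta=0$. For $J=\lceil n^{1/(2r+1)}\rceil$ and $\omega\in\{0,1\}^J$, put
$$\zeta_\omega(x)=cJ^{-r}\sum_{j=0}^{J-1}\omega_j\zeta(Jx-j),\qquad f(x,y)=f_0(y)+\zeta_\omega(x)f_1(y).$$
Take independent observations. For small $c$ these models belong to $\mathcal M$ and share the same $\theta$. Their curves are
$$v=1+\zeta_\omega,\qquad h=2+\tfrac52\zeta_\omega,\qquad m=2+\zeta_\omega/\{2(1+\zeta_\omega)\}.$$
Changing one $\omega_j$ changes each curve on $[j/J,(j+1)/J]$ only, by a squared norm of order $J^{-2r-1}$. It changes the law of $Z_1$ by $O(1/n)$ in $\chi^2$ divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R_n\ge cn^{-2r/(2r+1)}$.

*Step 2. The jump lower bound.* For $0<a\le1$ and $1/2\le t\le1$, put
$$f^t(x,y)=\{f_0(y)+aI(x\le t)f_1(y)\}/(1+at).$$
Let $g^t$ be the corresponding curve and $H^t$ the law of $Z_1$. Conditions (B1) and (B2) hold with one breakpoint, and under $H^t$ the density of $X_1$ is at most $2$.

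Let $t\le3/4$ and $0<\varepsilon\le1/4$. Direct calculation gives $|g^{t+\varepsilon}-g^t|\ge a/8$ on $(t,t+\varepsilon]$ for each of the three curves. It also gives
$$H^{t+\varepsilon}=(1-\pi)H^t+\pi Q,\qquad \pi=\frac{a\varepsilon}{\int Gf_0+a(t+\varepsilon)}\le2a\varepsilon, \tag{4.1}$$
where $Q$ is the product of the uniform law on $(t,t+\varepsilon]$, $f_1$ and $G$.

Take $t=1/2$, $a=\varepsilon^{\ell-1}$ and $2\varepsilon^\ell=c_0u$, where $c_0=\lambda^{-\lambda}/4$. Model 0 is the independent sequence with marginal $H^t$. Model 1 is the sequence of Lemma 5.6 with $L=nu$, with law $H^t$ in state $0$ and law $Q$ in a single further state of probability $\pi$. By (4.1), its marginal is $H^{t+\varepsilon}$. It satisfies (B3), because
$$\pi e^{-k/L}\le c_0u(\lambda L/k)^\lambda\le k^{-\lambda}.$$
Any $\ell$ of its covariates have a density at most $2^\ell+\ell\pi\varepsilon^{-\ell}\le2^\ell+2\ell$, so (B4) holds too.

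With probability at least $1-\pi(1+1/u)\ge1/2$, the chain stays in state $0$ up to time $n$. The laws of the two samples therefore satisfy $P_1\ge P_0/2$. For any estimator,
$$E_0\|\tilde g-g^t\|^2+E_1\|\tilde g-g^{t+\varepsilon}\|^2\ge\tfrac14\|g^t-g^{t+\varepsilon}\|^2\ge a^2\varepsilon/256. \tag{4.2}$$
Since $a^2\varepsilon\asymp\rho_n$, this and Step 1 prove the lower bound in (ii).

*Step 3. A fixed model.* Let $a=1$. Choose $n_k$ increasing so fast that the numbers $L_k=n_ku_{n_k}$ at least double at each step and $\sum_{k'>k}u_{n_{k'}}=o(u_{n_k})$. Put $\varepsilon_k=c_1u_{n_k}$, with $c_1$ small. Start from the independent sequence with marginal $H^{t_0}$, where $t_0=1/2$.

At stage $k$ there are two options. The first leaves the sequence unchanged and puts $t_k=t_{k-1}$. The second puts $t_k=t_{k-1}+\varepsilon_k$ and takes $\pi_k,Q_k$ from (4.1). It runs a new independent chain with parameters $\pi_k,L_k$, and replaces the observation by a fresh draw from $Q_k$ whenever this chain is not in state $0$. In either case the marginal becomes $H^{t_k}$. The argument for (4.2) shows that one of the options has risk at least $c\varepsilon_k$ at sample size $n_k$, and we choose that option.

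Each observation is replaced finitely often, almost surely. The limiting sequence is stationary, has marginal $H^{t_\infty}$ with $t_\infty=\lim t_k$, and satisfies (B5). Mixing coefficients are subadditive over independent sequences (Bradley, 2005, Theorem 5.1), so for small $c_1$,
$$\alpha(l)\le2c_1\sum_kL_k^{-\lambda}e^{-l/L_k}\le l^{-\lambda}.$$
All chains added after stage $k$ stay at $0$ up to time $n_k$ with probability at least
$$1-2c_1\sum_{k'>k}(u_{n_{k'}}+n_k/n_{k'})\ge1/2 .$$
Also $\|g^{t_\infty}-g^{t_k}\|^2\le C(t_\infty-t_k)=o(\varepsilon_k)$. The risk of the limiting model at sample size $n_k$ is therefore at least $c\varepsilon_k/4-o(\varepsilon_k)$. This proves (iii).

*Step 4. Decomposition of the error.* Let $g$ be $v$ or $h$. Call $(i,j)$ singular if $I_{ij}$ contains one of $x_0,\dots,x_{N+1}$, and regular otherwise. Each level has at most $s$ singular indices. We always have $|a_{ij}|\le b_i$, and Taylor's formula gives $|a_{ij}|\le Cp_i^{-r-1/2}$ at regular indices. Put $a^*_{ij}=a_{ij}$ at singular indices and $a_{ij}^*=0$ elsewhere.

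Consider any estimator $\tilde g=\sum_j\hat a_j\phi_j+\sum_{i,j}c_{ij}\psi_{ij}$. Then $\tilde g-g=\Lambda-B+\Gamma$, where
$$\Lambda=\sum_j(\tilde a_j-a_j)\phi_j,\qquad B=\sum_{\text{regular}}a_{ij}\psi_{ij},$$
$$\Gamma=\sum_j(\hat a_j-\tilde a_j)\phi_j+\sum_{i,j}(c_{ij}-a^*_{ij})\psi_{ij}.$$
By (5.1) below, $E\|\Lambda\|^2\le Cp/n$, and clearly $\|B\|^2\le Cp^{-2r}$. By Lemma 5.3,
$$E\|\Gamma\|^2\le E\sum_{i,j}(c_{ij}-a_{ij}^*)^2+o(n^{-2r/(2r+1)}) \tag{4.3}$$
uniformly over $\mathcal M$.

*Step 5. The upper bound for (2.2).* We prove that, uniformly over $\mathcal M$,
$$E\sum_{i,j}(\check a_{ij}-a^*_{ij})^2\le C\rho_n+o(n^{-2r/(2r+1)}), \tag{4.4}$$
where $\check a_{ij}=0$ for $p_i>n$. Let $\lambda^*=2r+1$ if $\ell=1$, and $\lambda^*=\ell/(\ell-1)$ otherwise. Then $\lambda^*>\max(1,\lambda_\ell)$. The class $\mathcal M$ grows as $\lambda$ decreases, so we may assume $\lambda<\lambda^*$.

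The levels with $p_i>n$ contribute $O(1/n)$. At any other level, put $\eta_i=\max_j|\bar a_{ij}-a^*_{ij}|$. Only singular indices can have $|\bar a_{ij}|>\eta_i$, so all such entries are retained. Hence $|\check a_{ij}-a^*_{ij}|\le2\eta_i$ for every $j$, and at most $2s$ of these differences are nonzero. It follows that
$$\sum_j(\check a_{ij}-a^*_{ij})^2\le8s\eta_i^2\le C\max_j(\bar a_{ij}-a_{ij})^2+Cp_i^{-2r-1}. \tag{4.5}$$

Let $d_{jt}$ and $d'_{jt}$ be the centred averages, over block $t$, of $w(Y_k)Y_k^\iota\psi_{ij}(X_k)$ and of $|\psi_{ij}(X_k)|$. Put $W_{jt}=|d_{jt}|+M^2|d'_{jt}|$ and $\Delta_n=\max_k|\hat w_k-w(Y_k)|\le M$. The $t$-th block average used in $\bar a_{ij}$ is within $W_{jt}+C\Delta_np_i^{-1/2}$ of $a_{ij}$. Therefore
$$|\bar a_{ij}-a_{ij}|\le\min(\operatorname{med}_tW_{jt},\,2b_i)+C\Delta_np_i^{-1/2}.$$
The median exceeds $y$ only if $\nu$ of the $K$ blocks do. Since the blocks are separated by gaps of length $n'$,
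$$P(\operatorname{med}_tW_{jt}>y)\le\binom K\nu\{P(W_{j1}>y)^\nu+\nu\alpha(n')\}.$$

Let $R=p_iu^{1/\ell}$ and $\sigma_i=\sigma(p_i)$, in the notation of Lemma 5.5. If $R\le1$ or $\ell\ge2$, that lemma gives
$$P(\max_j\operatorname{med}_tW_{jt}>2M^2z\sigma_i)\le Cz^{-8}+Cp_in^{-\lambda},\qquad z\ge1 .$$
Integrating up to the clipping level, and using $b_i^2p_i\le C$, we obtain
$$E\max_j(\bar a_{ij}-a_{ij})^2\le C(\sigma_i^2+n^{-\lambda}+p_i^{-1}E\Delta_n^2). \tag{4.6}$$
If $\ell=1$ and $R>1$, then (4.6) holds trivially, because $b_i^2=Cu/R\le C\sigma_i^2$.

There are $O(\log n)$ levels, and $R$ doubles from each to the next. Hence
$$\sum_i\sigma_i^2\le C(\rho_n+n^{1/\nu-1}\log n).$$
As $1/\nu<1/(2r+1)$, claim (4.4) follows from (4.5), (4.6) and Lemma 5.3. This proves the upper bound in (ii) for $v$ and $h$. For $m$, use $v\ge1/M$ and $0\le m\le M$ to get
$$|\check m-m|\le M|\check h-h|+M^2|\check v-v| . \tag{4.7}$$

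*Step 6. No breakpoints.* Let $N=0$. Project $g$ on the piecewise polynomials of degree less than $r$ over $\lfloor p\rfloor$ equal intervals. Estimate the coefficients in the piecewise Legendre basis by weighted averages. The squared bias is $O(p^{-2r})$, and the remaining error is $O(p/n)$ by (5.1) and Lemma 5.3. With (4.7) and Step 1, this proves (i). ■

**Proof of Theorem 3.2.** By (4.3) and (4.4), $E\|\Gamma\|^2=o(n^{-2r/(2r+1)})$. It remains to evaluate $E\|\Lambda-B\|^2$.

The functions $\Lambda$ and $B$ are orthogonal in $L_2(\mathbb R)$, and $B$ vanishes outside $[0,1]$. The part of $\Lambda$ outside $[0,1]$ involves $O(1)$ coefficients. By (5.1), each has variance $O(p^{1/\lambda}/n)=o(p/n)$. Thus
$$E\|\Lambda-B\|^2=\sum_j\operatorname{Var}\tilde a_j+\|B\|^2+o(p/n).$$

Put $V_{kj}=w(Y_k)Y_k^\iota\phi_j(X_k)$ and $c_l=p^{-1}\sum_j\operatorname{Cov}(V_{1j},V_{1+l,j})$. Then
$$\frac np\sum_j\operatorname{Var}\tilde a_j=c_0+2\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)c_l .$$
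Lemma 5.1 gives $|c_l|\le C\alpha(l)$. For fixed $l\ge1$, compact support and (B5) give
$$|c_l|\le CP(|X_1-X_{1+l}|\le D/p)+C/p\to0 .$$
So the sum over $l\ge1$ tends to zero, by dominated convergence. Further,
$$c_0=\theta\iint\sum_j\phi^2(px-j)\,\frac{y^{2\iota}f(x,y)}{G(y)}\,dx\,dy+O(1/p).$$
The function $\sum_{j\in\mathbb Z}\phi^2(\cdot-j)$ is bounded and periodic, with mean one. By the Riemann–Lebesgue lemma for periodic functions, it can be replaced by $1$ in the limit. This gives the first term of (3.1).

Finally, Taylor's formula and (B2) give
$$a_{ij}=p_i^{-r-1/2}\{\kappa g^{(r)}(j/p_i)+o(1)\}$$
uniformly over the regular indices. Summing first over $j$, as a Riemann sum, and then over $i$ shows that $\|B\|^2$ equals the second term of (3.1), up to $o(p^{-2r})$. ■

**Proof of Theorem 3.3.**

*Step 1. Part (i).* By Step 4 above and the preceding proof, it suffices to show that the sum in (4.3) is uniformly $o(n^{-2r/(2r+1)})$. Here $c_{ij}=\hat a_{ij}I(|\hat a_{ij}|>\delta)$ for $i<q$, and $c_{ij}=0$ otherwise.

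For large $n$, every regular coefficient has modulus at most $\delta/2$. So for $i<q$,
$$|c_{ij}-a_{ij}^*|\le2\delta I\{(i,j)\text{ singular}\}+2|\hat a_{ij}-a_{ij}|\,I(|\hat a_{ij}-a_{ij}|>\delta/2).$$
The last term is at most
$$4|\tilde a_{ij}-a_{ij}|\,I(|\tilde a_{ij}-a_{ij}|>\delta/4)+4|\hat a_{ij}-\tilde a_{ij}| .$$
By Lemmas 5.2 and 5.3, the sum in (4.3) is therefore bounded by a constant times
$$q\delta^2+\frac1{p_q}+\frac{q\log^2n}{n}+\Big(\frac{p_q}n\Big)^\lambda+\frac{p_q}{n}\Big(\frac1{n\delta^2}+\frac{p_q^{1/2}}{n\delta}\Big)^{\lambda-1}.$$
The last two terms are $O(n^{-\lambda(1-\beta')})=O(n^{-\beta'})$. The whole expression is $O(n^{-\beta}\log n)$, which proves (i).

*Step 2. Part (ii), when fine coefficients are discarded.* Let $(Y_k,T_k)$ be independent, uniform on $[1,3]\times[0,1]$, and independent of the covariates. Then $\hat w_k=1$. Let $i$ be the level with $1/u\le p_i<2/u$, and put $J^\circ=\{j:I_{ij}\subset[0,1]\}$. By Bessel's inequality, the loss is at least $(c_{ij}-a_{ij})^2$ for every $j\in J^\circ$.

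Suppose that $q\le i$ or $\delta^2\ge u$. Fix $j\in J^\circ$ and $y_0$ with $\int_0^{y_0}\psi\ne0$. Take independent covariates with density proportional to $1+aI\{x\le(j+y_0)/p_i\}$. For a small constant $a$, we have $cu\le a_{ij}^2\le u/4$. Also $\operatorname{Var}\hat a_{ij}\le2/n=o(u)$. So $c_{ij}=0$ with probability tending to one, and the risk is at least $cu/2$.

*Step 3. Part (ii), when fine coefficients are kept.* Suppose that $q>i$ and $\delta^2<u$. Generate the covariates by Lemma 5.6, with $L=nu$ and $\pi=c_1u$. The further states are equally likely and are labelled by $J^\circ$. In the state labelled $j$, use the density $Q_j=\psi_{ij}^+/\int\psi_{ij}^+$. Then $Q_j\le Cp_i$, and the average $\bar Q$ of these densities is bounded. In the null state use $(1-\pi\bar Q)/(1-\pi)$, so that $v\equiv1$. Pair densities are at most $4+C\pi p_i$, so the model belongs to $\mathcal M$ when $c_1$ is small.

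We have $\int\psi_{ij}Q_j=c_\psi p_i^{1/2}$ for a constant $c_\psi>0$. Put $A=3/c_\psi$. The chain leaves the null state with probability $\pi/L=c_1/n$ per step, and is redrawn with probability $1/L$ per step. So, with probability bounded away from zero, it makes exactly one visit to a further state $j$ by time $n$, and the visit lasts between $AL$ and $2AL$ steps.

Given such a path, the covariates are independent. The coefficient $\hat a_{ij}$ then has mean at least $3u^{1/2}-o(u^{1/2})$ and variance $O\{(Lp_i+n)/n^2\}=o(u)$. Hence, with probability bounded away from zero, $|\hat a_{ij}|>u^{1/2}>\delta$ for some $j\in J^\circ$, although $a_{ij}=0$. The risk is again at least $cu$. ■

## 5 Appendix

We use two standard inequalities (Hall and Heyde, 1980, Appendix III). If real variables $V,W$ are measurable with respect to a past and a future at distance $l$, then
$$|\operatorname{Cov}(V,W)|\le4\alpha(l)\|V\|_\infty\|W\|_\infty,\qquad|\operatorname{Cov}(V,W)|\le8\alpha(l)^{1-2/\ell}\|V\|_\ell\|W\|_\ell\quad(\ell\ge2).$$

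**Lemma 5.1** *Let finite random vectors $(V_j)$ and $(W_j)$ be measurable with respect to a past and a future at distance $l$. If $\sum|V_j|\le b$ and $\sum|W_j|\le b'$, then $\sum_j|\operatorname{Cov}(V_j,W_j)|\le4bb'\alpha(l)$.*

**Proof.** After changing the signs of some $V_j$, all the covariances are nonnegative. Their sum is the average of $\operatorname{Cov}(\sum\epsilon_jV_j,\sum\epsilon_jW_j)$ over independent random signs $\epsilon_j$. Apply the first inequality above. ■

Call $(U_j)_{j\in J}$ a *local family of order* $\bar p\ge1$ if $|J|\le C\bar p$ and $|U_j(x,y,t)|\le CI(x\in I_j)$. Here the $I_j$ are intervals of length at most $C/\bar p$, and no point lies in more than $C$ of them. The functions $p_i^{-1/2}w(y)y^\iota\psi_{ij}(x)$ form such a family of order $p_i$, and so do the functions $p_i^{-1/2}|\psi_{ij}(x)|$. Put
$$\xi_{kj}=U_j(Z_k)-EU_j(Z_k),\qquad S_j(L)=\sum_{k\le L}\xi_{kj},\qquad d_j(L)=\bar p^{1/2}S_j(L)/L .$$
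Then $\sum_j|\xi_{kj}|\le b$ for a constant $b$, and $E|\xi_{kj}|\le C/\bar p$. For any set $J'\subset J$ with $k$ elements, Lemma 5.1 gives
$$\sum_{j\in J'}\operatorname{Var}S_j(L)\le CL\sum_{l\ge0}\min\{k/\bar p,\alpha(l)\}\le CL(k/\bar p)^{1-1/\lambda}. \tag{5.1}$$

**Lemma 5.2** *For a local family and $y>0$,*
$$\sum_jE\{d_j(n)^2I(|d_j(n)|>y)\}\le C\,\frac{\bar p}{n}\Big(\frac1{ny^2}+\frac{\bar p^{1/2}}{ny}\Big)^{\lambda-1}.$$

**Proof.** For $x>0$ put
$$\Theta(x)=\max_{L\le n}\sum_jE\{S_j(L)^2I(|S_j(L)|>x)\},\qquad\chi(x)=\max_{L\le n}\frac1{\bar p}\sum_jP(|S_j(L)|>x),$$
and let $\eta(x)=n/(\bar px^2)+1/x$. It suffices to prove $\Theta(x)\le Cn\eta(x)^{\lambda-1}$ and then take $x=ny/\bar p^{1/2}$.

Let $\Phi(t)=(|t|-x/2)_+^2$ and $V_{lj}=\Phi'(S_j(l))-\Phi'(S_j(l-1))$. By convexity,
$$\Phi(S_j(L))\le\sum_{k\le L}\Phi'(S_j(k))\xi_{kj}=\sum_{l\le k\le L}V_{lj}\xi_{kj}.$$
Moreover $|V_{lj}|\le2|\xi_{lj}|I(|S_j(l)|>x/2-b)$. Define
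$$\varrho=\max_{l\le n}\sum_jE\{|\xi_{lj}|I(|S_j(l)|>x/2-b)\}\le b .$$
Since $t^2I(|t|>x)\le4\Phi(t)$, Lemma 5.1 yields
$$\Theta(x)\le Cn\sum_{l\ge0}\min\{\varrho,\alpha(l)\}\le Cn\varrho^{1-1/\lambda}.$$

We claim that $\varrho\le C\{\chi(x/8)+x^{-\lambda}\}$. This is trivial for $x<8b$. Otherwise let $l_0=\lfloor x/(8b)\rfloor$. If $|S_j(l)|>x/2-b$, then $l>l_0$ and $|S_j(l-l_0)|>x/4$. Choose a function $\Psi$ with Lipschitz constant $8/x$ and
$$I(|t|>x/4)\le\Psi(t)\le I(|t|>x/8).$$
Write $\Psi(S_j(l-l_0))$ as the sum of its increments. Each vector of increments has $\ell_1$ norm at most $8b/x$, so Lemma 5.1 gives
$$\sum_jE\{|\xi_{lj}|\Psi(S_j(l-l_0))\}\le\frac C{\bar p}\sum_jE\Psi(S_j(l-l_0))+\frac Cx\sum_{k\ge l_0}\alpha(k).$$
This proves the claim, and hence
$$\Theta(x)\le Cn\{\chi(x/8)+x^{-\lambda}\}^{1-1/\lambda}. \tag{5.2}$$

The number $A=\sup_x\chi(x)/\eta(x)^\lambda$ is finite, because $\chi$ is bounded and vanishes for $x\ge nb$. We have $\chi(x)\le\Theta(x)/(\bar px^2)$ and $\eta(x/8)\le64\eta(x)$. So (5.2) implies $A\le C(A+1)^{1-1/\lambda}$, and therefore $A\le C$. Substituting this in (5.2) completes the proof. ■

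**Lemma 5.3** *We have $E\Delta_n^2\le Cn^{-1}\log^2n$. For a local family of functions of $x$ alone,*
$$E\sum_j\Big[\frac{\bar p^{1/2}}n\sum_{k=1}^n\{\hat w_k-w(Y_k)\}Y_k^\iota U_j(X_k)\Big]^2\le C\{n^{-1}\log^2n+(\bar p/n)^\lambda\}.$$

**Proof.** Let $F^*,G^*$ be the dfs of $Y_1,T_1$, and let $F_n^*,G_n^*$ be their empirical versions. Put
$$e_n=\|F_n^*-F^*\|_\infty+\|G_n^*-G^*\|_\infty+1/n .$$
By Lemma 5.1, the empirical frequencies of the cells of any finite partition have total variance $O(1/n)$. Apply this to the dyadic partitions for the uniform variables $F^*(Y_k)$ and $G^*(T_k)$, down to mesh $1/n$. This gives $Ee_n^2\le Cn^{-1}\log^2n$, as in Rio (2017, Proposition 7.1).

We show that $\Delta_n\le Ce_n$. Since $\Delta_n\le M$, we may assume that $e_n$ is small. On $[a_F,b_G]$, the function $C^*=G^*-F^*=G(1-F)/\theta$ is at least $M^{-2}$, and $|C_n-C^*|\le e_n$. Also, $1/C^*$ has variation at most $2M^4$ there, and $dG^*/C^*=dG/G$. Integration by parts now gives, uniformly in $y\ge a_F$,
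$$\sum_{k:T_k>y}\log\Big(1-\frac1{nC_n(T_k)}\Big)=-\int_{(y,\infty)}\frac{dG_n^*}{C^*}+O(e_n)=\log G(y)+O(e_n).$$
The floor can only reduce the error, so $\sup_{y\ge a_F}|G_n(y)-G(y)|\le Ce_n$. Since $\theta^{-1}=\int dF^*/G$ and $\theta_n^{-1}=\int dF_n^*/G_n$, another integration by parts gives $|\theta_n-\theta|\le Ce_n$. Hence $\Delta_n\le Ce_n$.

For the second assertion, let $d_j$ be the variable $d_j(n)$ for the family $(|U_j|)$. The $j$-th bracket has modulus at most
$$C\Delta_n\bar p^{-1/2}+M^2|d_j|I(|d_j|>\bar p^{-1/2}).$$
Apply Lemma 5.2 with $y=\bar p^{-1/2}$. ■

The next lemma is where (B4) enters. For $\ell\ge3$ it uses covariances between blocks rather than between single observations.

**Lemma 5.4** *Let $\ell\ge2$ and $\tau=1-\lambda(1-2/\ell)$. For a local family and a set $J'\subset J$ with $k$ elements,*
$$\frac{\bar p}L\sum_{j\in J'}\operatorname{Var}S_j(L)\le Ck+C\sum_t\min(k\bar p^{-1}t^\tau,\ \bar p\,t^{1-\lambda}),$$
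*where $t$ runs over the numbers $2^i\lceil\bar p\rceil$, $i\ge0$, that are less than $L$.*

**Proof.** For each $t=2^i\lceil\bar p\rceil$, divide $\{1,\dots,L\}$ into consecutive blocks of length $t$, the last possibly shorter. First consider pairs of times lying in equal or adjacent blocks of length $\lceil\bar p\rceil$. Since pair densities are bounded, they contribute at most $CL(\bar p^{-1}+\lceil\bar p\rceil\bar p^{-2})\le CL/\bar p$ to each variance.

Every other pair of times lies, for exactly one $t$, in nonadjacent blocks $B,B'$ of length $t$ whose parent blocks of length $2t$ are equal or adjacent. There are at most $CL/t$ such pairs of blocks, and $B,B'$ are at distance at least $t$. Write $S_{B,j}=\sum_{l\in B}\xi_{lj}$.

By (B4), the number of $l\in B$ with $X_l\in I_j$ has $i$-th factorial moment at most $C(t/\bar p)^i$, for $i\le\ell$. Since $t\ge\bar p$, it follows that $\|S_{B,j}\|_\ell\le Ct/\bar p$. The second covariance inequality and Lemma 5.1 then give
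$$\sum_{j\in J'}|\operatorname{Cov}(S_{B,j},S_{B',j})|\le C\min\{k(t/\bar p)^2t^{-\lambda(1-2/\ell)},\ t^{2-\lambda}\}.$$
Sum over the pairs of blocks and over $t$. ■

**Lemma 5.5** *Let $1<\lambda<\lambda^*$, so that $\gamma=1-\ell(1-1/\lambda)$ is positive. For a local family of order $\bar p\le n$, put*
$$R=\bar p\,u^{1/\ell},\qquad\sigma^2=\sigma^2(\bar p)=n^{1/\nu-1}+\rho_n\min(R^\gamma,R^{-1/2}).$$
*If $R\le1$ or $\ell\ge2$, then $\sum_jP(|d_j(n')|>z\sigma)^\nu\le Cz^{-8}$ for all $z\ge1$.*

**Proof.** Relabel the variables $d_j(n')$ as $d_1,d_2,\dots$ in order of decreasing variance. Put $\mu=1/\lambda$ if $\ell=1$, and $\mu=(1+\gamma)/2$ otherwise. In both cases $\mu\nu>2$. We first show that
$$Ed_k^2\le C(1+\bar p^{\,\gamma}k^{-\mu})/n=C(n^{-1}+\rho_nR^\gamma k^{-\mu}). \tag{5.3}$$
For $\ell=1$ this follows from (5.1), applied to the first $k$ indices. For $\ell\ge2$ we have $0<\tau\le1$ in Lemma 5.4. The two expressions in the minimum agree at $t=(\bar p^2/k)^{\ell/(2\lambda)}$, and the terms decay geometrically on both sides of this point. Their sum is thus at most $C\bar p^{\,\gamma}k^{1-\mu}$. Dividing by $k$ gives (5.3).

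If $R\le1$, Chebyshev's inequality gives
$$P(|d_k|>z\sigma)\le Cz^{-2}(n^{-1/\nu}+k^{-\mu}).$$
As $|J|\le Cn$, the $\nu$-th powers sum to at most $Cz^{-2\nu}$.

Now let $R>1$ and $\ell\ge2$. For $k>R^2$, Chebyshev's inequality gives
$$P(|d_k|>z\sigma)\le Cz^{-2}\{n^{-1/\nu}+R^{-1/2}(R^2/k)^\mu\}.$$
The $\nu$-th powers of these bounds sum to at most $Cz^{-2\nu}(1+R^{2-\nu/2})\le Cz^{-8}$.

For $k\le R^2$ the variance can be too large, because it includes rare long episodes. We use instead the following bound. If $\operatorname{Var}S_j(L')\le VL'$ for all $L'\le L$, then
$$P(|S_j(n')|>x)\le CnV/x^2+C(n/L)\alpha(L). \tag{5.4}$$
To prove it, divide $\{1,\dots,n'\}$ into consecutive blocks of length $L$, and let $S$ be the sum over the odd blocks or over the even ones. By the first covariance inequality, the characteristic function $\varphi$ of $S$ differs from the product of those of its blocks by at most $16(n/L)\alpha(L)$. This product, evaluated at $t$, differs from $1$ by at most $t^2nV/2$. The truncation inequality
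$$P(|S|>x/2)\le2\sup_{|t|\le4/x}|1-\varphi(t)|$$
then gives (5.4).

Take $L=\lceil A\,nu\rceil$ with $A=(z^2R^{1/2})^{1/3}\ge1$. Then $(n/L)\alpha(L)\le CA^{-2}$. By Lemma 5.4 with a single index, we may take $V=C(1+L^\tau/\bar p)/\bar p$. Since $L^\tau/(n\bar p)\le CA\rho_n/R$, inequality (5.4) yields
$$P(|d_k|>z\sigma)\le C\frac{n^{-1}+A\rho_n/R}{z^2\sigma^2}+\frac C{A^2}\le Cz^{-4/3}(n^{-1/\nu}+R^{-1/3}).$$
Because $\nu\ge6$, the $\nu$-th powers over $k\le\min(R^2,|J|)$ sum to at most $Cz^{-8}$. ■

**Lemma 5.6** *Let $L\ge1$. Consider a probability on a finite set that gives mass $1-\pi$ to a null state $0$. Let a stationary chain be redrawn from this probability with chance $1/L$ at each step, and otherwise stay where it is. Given the chain, let the observations be independent, each with a law determined by the current state. Then $\alpha(k)\le\pi e^{-k/L}$. The chain is outside state $0$ at some time in $\{1,\dots,n\}$ with probability at most $\pi(1+n/L)$.*

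**Proof.** Let $A$ and $B$ be past and future events at distance $k$. Let $\varphi_A,\varphi_B$ be their conditional probabilities given the states at the two ends of the gap. The Markov property gives
$$P(A\cap B)-P(A)P(B)=(1-1/L)^k\operatorname{Cov}(\varphi_A,\varphi_B),$$
where the covariance is taken under the stationary law. Each of $\varphi_A,\varphi_B$ takes values in $[0,1]$ and is constant outside a set of probability $\pi$, so its variance is at most $\pi$. This proves the first assertion. The second follows from a union bound over the initial state and the redraws. ■
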